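# On the Cost of Learning in Queueing Networks with Randomized Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a queueing network whose $K$ links have unknown success probabilities, which a scheduler can learn only by using the links. For a single queue with traffic slack $\varepsilon$, the backlog caused by learning is known to be $\widetilde\Theta(K/\varepsilon)$. For $N$ queues and schedules of up to $M$ links, the best previous bound is larger by a factor $\sqrt N M^2$. We remove this factor. A randomized MaxWeight policy that uses neither $\varepsilon$ nor the time index keeps the expected total backlog at $\widetilde O(K\Lambda/\varepsilon)$ in every slot. Here $\Lambda$ bounds the mean inflow of one queue, and $\Lambda=1$ in the earlier model. We also prove a lower bound of $\Omega(K\Lambda/\varepsilon)$. The upper bound allows multi-hop routes, correlated links and adaptive arrivals.

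It follows from a sufficient condition on exploration, which also determines when MaxWeight can be run on Thompson samples. Plain Thompson sampling is throughput optimal when links are independent. However, its backlog can be exponential in $M$, and its expected backlog can diverge when links are correlated. Drawing the same posterior marginals from one shared random number removes both defects.

## 1 Introduction

MaxWeight (Tassiulas and Ephremides, 1992) is the standard scheduling rule for switches, wireless networks and service systems. In each slot it multiplies the service rate of each link by a weight computed from the queue lengths, and it activates the feasible set of links with the largest total. It needs no knowledge of arrival rates, and it is *throughput optimal*: the queues are stable whenever the load is strictly inside the capacity region. It does need the service rates. When these are unknown, the scheduler faces a combinatorial bandit problem whose objective moves with the queues, and each mistake leaves jobs waiting.

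Freund, Lykouris and Weng (2023) quantified this *cost of learning*. For one queue that chooses among $K$ servers and has traffic slack $\varepsilon$, they proved that the worst time-averaged excess backlog is $\widetilde\Theta(K/\varepsilon)$. For single-hop systems with $N$ queues and up to $M$ simultaneously active servers, they proved an upper bound of $\widetilde O(\sqrt N KM^2/\varepsilon)$ for MaxWeight with upper confidence bounds (UCB). The lower bound remained $\Omega(K/\varepsilon)$.

**Motivations.** This gap is large even in simple systems. If $n$ job classes are matched to $n$ machines, there are $n^2$ unknown rates, but the upper bound is of order $n^{4.5}/\varepsilon$. It is plausible that networks really are harder, since a mistake at one queue changes the priorities of all the others.

A second issue is the exploration rule. The most direct Bayesian scheduler gives MaxWeight one posterior sample of each rate. The usual stability proof requires negative drift whenever the queues are long, and Thompson sampling (TS) does not provide this. A long queue is itself evidence that the posterior is misleading. We therefore ask:

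> *How much backlog does it take to learn a queueing network, and can posterior sampling do the learning?*

**Contributions.**

- **The cost of learning.** We give a policy whose expected total backlog is $\widetilde O(K\Lambda/\varepsilon)$ in every slot, where $\Lambda$ bounds the mean inflow of one queue (Theorem 3.4). This is optimal up to logarithmic factors (Theorem 4.1). In the single-hop model of Freund et al., $\Lambda=1$, so the cost of learning is $\widetilde\Theta(K/\varepsilon)$ for any number of queues and any schedule size.
- **Plain Thompson sampling.** With independent links, MaxWeight on unmodified Beta posterior samples is throughput optimal in every network (Corollary 3.8). Its backlog can nevertheless reach $e^{\Omega(M)}$, and with correlated links it is not throughput optimal (Theorem 4.2).
- **Coupled Thompson sampling.** If all links use the same posterior quantile, the backlog is polynomial under arbitrary correlations (Corollary 3.9). The marginal law of each sample is unchanged.

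All upper bounds follow from one sufficient condition (Theorem 3.5). The policy that attains the optimal rate uses a random confidence level. For coupled TS we prove only a polynomial bound.

### 1.1 Related Work

Krishnasamy et al. (2021) introduced queueing bandits and analyzed UCB and TS with forced exploration. Yang, Srikant and Ying (2023) proved stability of MaxWeight with discounted UCB. Freund et al. (2023) is the closest work, and it also treats multi-hop networks. Kim and Oh (2024) stabilize a matching model with a version of TS that inflates the variance and takes the best of several samples. Bae and Lee (2026) study context-dependent service rates. Liang, Tang and Xu (2026) bound queue peaks under adaptive arrivals when mean service vectors are known. We know of no earlier stability theorem for unmodified TS in general networks.

Our proofs use several ideas from bandit theory. Lemma 5.1 follows the "unsaturated action" argument of Agrawal and Goyal (2013), in the form that Zhou and Ji (2022) developed for a Lagrangian with a changing multiplier. Zhou and Ji also observed that confidence bounds cannot simply be used after conditioning on a queue length. Sharing one random scalar among all actions appears in Vaswani et al. (2020), Xiong et al. (2022) and Zhou and Ji (2022). Takeno et al. (2023) use an exponentially distributed confidence parameter, and confidence radii that scale with the mean are standard for bandits with knapsacks (Badanidiyuru et al., 2018). The first example in Theorem 4.2 adapts the exponential lower bounds for combinatorial TS of Wang and Chen (2018) and Zhang and Combes (2021).

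On the queueing side, we use the exponential drift method of Hajek (1982). Our capped weights combine power weights (Stolyar, 2004) with a variational norm of the type studied by McDonald, Pontil and Stamos (2016).

## 2 Problem Formulation and Preliminaries

There are $N$ queues and $K$ links. Link $k$ carries jobs from queue $o(k)$ to $d(k)\ne o(k)$, where $d(k)=0$ means that the job leaves. Let $D_i$ be the number of links that start or end at queue $i$, so $\sum_iD_i\le2K$.

A known family $\mathcal S$ lists the *schedules*, which are sets of at most $M\le K$ links. Deleting from a schedule all links that start at a given queue produces another schedule. A schedule is *feasible* in slot $t$ if, for each $i$, at most $Q_i(t)$ of its links start at $i$. Let $\mathcal S_t$ be the set of feasible schedules.

Initially $Q(1)=0$. In slot $t$ the scheduler chooses $\sigma_t\in\mathcal S_t$ and observes $X_k(t)\in\{0,1\}$ for $k\in\sigma_t$. With unit vectors $e_i$ and $e_0=0$,
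$$
Q(t+1)=Q(t)+\Delta(t),\qquad \Delta(t)=A(t)+\sum_{k\in\sigma_t}X_k(t)\,(e_{d(k)}-e_{o(k)}).
$$
The vectors $X(t)$ are i.i.d. over time with unknown mean $\mu$, and each is independent of the past. Their coordinates may be correlated unless we say that *links are independent*. For example, a server with unknown random routing is a bundle of links of which at most one succeeds.

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before slot $t$. Given that history, $A(t)$, $X(t)$ and the scheduler's fresh random numbers are independent. The arrival rate $\lambda(t)=\mathbb E_tA(t)$ may depend on the history.

**Assumption 1 (Slack).** There is $\varepsilon\in(0,1]$ such that, in every slot, some distribution $\phi$ on $\mathcal S$ satisfies
$$
\lambda_i(t)+\varepsilon\le\mathbb E_{\sigma\sim\phi}\sum_{k\in\sigma}\mu_k\big(\mathbf 1\{o(k)=i\}-\mathbf 1\{d(k)=i\}\big)\quad\text{for all }i.
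$$

This is the usual requirement that the load be inside the capacity region. It implies that each queue has an outgoing link, so $N\le K$.

**Assumption 2 (Boundedness).** Arrivals are integers with $0\le A_i(t)\le D_i$. The number $\Lambda\ge1$ satisfies $\lambda_i(t)+\sum_{k\in\sigma:\,d(k)=i}\mu_k\le\Lambda$ for all $i,t$ and $\sigma\in\mathcal S$.

The single-hop model of Freund et al. has $d(k)=0$ and $A_i(t)\in\{0,1\}$, so there $\Lambda=1$.

**Learning Problem.** We want to minimize $\sup_t\mathbb E\|Q(t)\|_1$. This quantity also bounds the time-averaged excess backlog over any benchmark. A policy is *throughput optimal* if the supremum is finite whenever the two assumptions hold.

The notation $\lesssim$ hides absolute constants. The following quantities appear only in the analysis:
$$
\delta=\varepsilon/\Lambda,\qquad \ell=\ln(2K/\delta),\qquad \eta=\delta/400,\qquad \tau=\eta/K.
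$$

**Estimates and Posteriors.** Let $n_{t,k}$ be the number of uses of link $k$ before slot $t$. Let $\hat\mu_{t,k}$ be its empirical mean, taken to be $0$ if $n_{t,k}=0$. Let $\Pi_{t,k}$ be its Beta posterior under the uniform prior.

The successive outcomes of one link form an i.i.d. Bernoulli sequence, extended by fresh draws if the link is used finitely often. If links are independent, these $K$ sequences are independent (Lattimore and Szepesvári, 2020, Section 4.6).

For $g\ge1$, define
$$
\beta(n,g)=\sqrt{\frac{8\ln(K(n+2)g)}{n+1}}.
$$
Let $G_t$ be the least $g\ge1$ such that $|\sqrt{\hat\mu_{t,k}}-\sqrt{\mu_k}|\le\beta(n_{t,k},g)$ for all $k$, and let $G=\sup_tG_t$.

**Lemma 2.1.** *For every $g\ge1$, we have $\mathbb P(G>g)\le g^{-4}$ and*
$$
\Pi_{t,k}\big\{x:\ |\sqrt x-\sqrt{\hat\mu_{t,k}}|>\beta(n_{t,k},g)\big\}\le 1/(Kg).
$$

*Proof.* Unused links can be ignored because $\beta(0,g)>1$. For $n\ge1$ we have $n\beta(n,g)^2\ge4\ln(K(n+2)g)$. The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. Chernoff's bound and a union bound therefore give
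$$
\mathbb P(G>g)\le K\sum_{n\ge1}2(K(n+2)g)^{-4}\le g^{-4}.
$$
After $S$ successes in $n$ uses, the posterior density is $(n+1)\binom nSx^S(1-x)^{n-S}\le(n+1)e^{-n\,\mathrm{kl}(S/n,x)}$. On the set in question this is at most $(n+1)(K(n+2)g)^{-4}\le1/(Kg)$. ∎

## 3 A Unified Framework for MaxWeight with Learned Rates

Algorithm 1 has two components. A *weight rule* turns queue lengths into priorities, and an *exploration rule* produces a surrogate for each rate.

> **Algorithm 1 (Randomized MaxWeight).** In each slot $t$:
>
> 1. Compute $w=w(Q(t))$, with $w=0$ if $Q(t)=0$, and put $w_0=0$.
> 2. Set $c_{t,k}=w_{o(k)}-w_{d(k)}$. Let $s_{t,k}=1$ if $c_{t,k}\ge0$, and $s_{t,k}=-1$ otherwise.
> 3. Draw surrogate rates $\theta_{t,k}\ge0$ from the exploration rule.
> 4. Choose $\sigma_t\in\arg\max_{\sigma\in\mathcal S_t}\sum_{k\in\sigma}c_{t,k}\theta_{t,k}$, and record the observed outcomes.

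**Definition 3.1 (Weight rules).** Let $q\ge0$ be nonzero.

1. The *classical* rule has $\Phi(q)=\|q\|_2$ and $w_i(q)=q_i/\Phi(q)$.
2. For the *capped* rule, let $p=2+\lceil\log_2K\rceil$ and $\rho_i=D_i/\sum_jD_j$. Choose the unique $h>0$ for which the numbers $\pi_i=\max\{\rho_i,q_i/h\}$ sum to $2$. Put
$$
y_i=q_i/\pi_i=\min\{q_i/\rho_i,h\},\qquad \Phi(q)=\Big(\sum_i\pi_iy_i^p\Big)^{1/p},\qquad w_i(q)=\big(y_i/\Phi(q)\big)^{p-1}.
$$

The classical rule gives ordinary MaxWeight. In the capped rule, the cap makes $\Phi$ comparable to the total backlog, and the large exponent makes fluctuations of short queues negligible. Since $h$ can be found by sorting, either rule needs just one max-weight computation per slot.

**Lemma 3.2.** *Let $B=4K^2$ for the classical rule and $B=22pK$ for the capped rule. In both cases $\Phi$ extends to a norm with $\Phi\le\|\cdot\|_1$, and $0\le w_i\le1$ and $\|w\|_1\ge1/2$. If $\Phi(q)\ge B$ and $|\Delta_i|\le2D_i$ for all $i$, then*
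$$
\Phi(q+\Delta)\le\Phi(q)+\langle w,\Delta\rangle+\frac B{\Phi(q)}\Big(1+\sum_iw_i|\Delta_i|\Big),\qquad
\sum_{i:\,q_i<D_i}D_iw_i\le\frac B{\Phi(q)}. \tag{1}
$$
*For the capped rule, also $\|q\|_1\le2\Phi(q)$.*

The proof is in Appendix A.

### 3.1 Warm Up: A Random Confidence Level

**Definition 3.3 (Rand exploration).** Draw one uniform $U_t\in(0,1)$, and for every link set
$$
\theta_{t,k}=\Big[\sqrt{\hat\mu_{t,k}}+s_{t,k}\,\beta(n_{t,k},1/U_t)\Big]_+^2 .
$$

**Theorem 3.4.** *Under Assumptions 1 and 2, Algorithm 1 with capped weights and Rand exploration satisfies*
$$
\sup_t\mathbb E\|Q(t)\|_1\lesssim\frac{K\Lambda}{\varepsilon}\,\ell+K\ell^2 .
$$

The bound does not involve $N$, $M$ or $t$. In the matching example of the introduction it is $\widetilde O(n^2/\varepsilon)$.

**Proof Sketch of Theorem 3.4.** An error of relative size $\eta$ in each rate is absorbed by the slack, however many links are active. For each link, the errors beyond this tolerance sum to $\widetilde O(1/\eta)$ over the entire run. Since all weights are at most one, they add $\widetilde O(K/\eta)$ to $\Phi$. If the data are misleading, so that $G$ is large, the surrogates are still optimistic with probability at least $1/G$. This multiplies the cost by roughly $G$, which has bounded moments. We place the whole cost in an auxiliary queue and apply a drift argument only to what remains. The complete proof follows Theorem 3.5.

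### 3.2 A Sufficient Condition for Stable Exploration

Let $\sigma_t^*$ maximize the true weight $W_t(\sigma)=\sum_{k\in\sigma}c_{t,k}\mu_k$ over $\mathcal S_t$, with ties broken in a fixed order. Define the optimism event and its inverse probability by
$$
\mathcal O_t=\{s_{t,k}(\theta_{t,k}-\mu_k)\ge-\tau\text{ for all }k\in\sigma_t^*\},\qquad R_t=1/\mathbb P_t(\mathcal O_t),\qquad R=\sup_tR_t .
$$

**Assumption 3 (Sufficient condition).**

1. (Concentration) For all $t$ and $g\ge1$,
$$\mathbb P_t\big(\exists k:\ |\sqrt{\theta_{t,k}}-\sqrt{\hat\mu_{t,k}}|>\beta(n_{t,k},g)\big)\le1/g.$$
2. (Optimism) $\kappa:=\mathbb E[R\ln^2(eR)]<\infty$.

The probability of optimism may be arbitrarily small on some histories, and it may be correlated with the queues in any way. This freedom is needed for exact posteriors.

**Theorem 3.5.** *Under Assumptions 1–3, Algorithm 1 with either weight rule satisfies*
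$$
\sup_t\mathbb E\,\Phi(Q(t))\lesssim\frac{B\Lambda}\varepsilon+\kappa K\ell\Big(\frac\Lambda\varepsilon+\ell\Big),\qquad
\limsup_{t\to\infty}\mathbb E\,\Phi(Q(t))\lesssim\frac{(B+K\ell)\Lambda}\varepsilon .
$$

Thus $\kappa$ enters only the transient bound. The proof is in Section 5.

*Proof of Theorem 3.4.* Rand exploration can violate the concentration inequality only if $U_t<1/g$. If $U_t\le1/G_t$, then $s_{t,k}(\theta_{t,k}-\mu_k)\ge0$ for every link. Hence $R\le G$, and $\kappa\lesssim1$ by Lemma 2.1. Apply Theorem 3.5 with $B\lesssim K\ell$ and $\|q\|_1\le2\Phi(q)$. ∎

### 3.3 MaxWeight Under Posterior Sampling

**Definition 3.6 (Plain and coupled TS).** *Plain TS* draws $\theta_{t,k}\sim\Pi_{t,k}$ independently over $k$. *Coupled TS* draws one uniform $U_t$. It takes $\theta_{t,k}$ to be the $U_t$-quantile of $\Pi_{t,k}$ if $s_{t,k}=1$, and the $(1-U_t)$-quantile otherwise.

Both rules have marginals $\Pi_{t,k}$. By Lemma 2.1 and a union bound, both satisfy the concentration condition.

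For optimism, let $\Pi^{(n)}_k$ be the posterior after the first $n$ outcomes of link $k$, and set
$$
R^{(k)}=\sup_{n\ge0}\ \max\Big\{\frac1{\Pi_k^{(n)}\{x\ge\mu_k-\tau\}},\ \frac1{\Pi_k^{(n)}\{x\le\mu_k+\tau\}}\Big\}.
$$

**Lemma 3.7.** *There is an absolute constant $C$ such that $\mathbb E[(R^{(k)})^{1+\tau/2}]\le C/\tau^2$ for every $\mu_k\in[0,1]$.*

The proof is in Appendix B. Since $\ln x\le(4/\tau)x^{\tau/4}$, we also have
$$
\kappa\lesssim\tau^{-2}\,\mathbb E[R^{1+\tau/2}]. \tag{2}
$$
The next two corollaries hold for either weight rule, because $B\lesssim K^2$ and $\|q\|_1\le2\sqrt K\,\Phi(q)$ in both cases.

**Corollary 3.8.** *If links are independent, plain TS is throughput optimal, and $\sup_t\mathbb E\|Q(t)\|_1\le(2K\Lambda/\varepsilon)^{O(M)}$.*

*Proof.* The samples are independent, so $R_t\le\prod_{k\in\sigma_t^*}R^{(k)}$. Each factor is at least one, and hence $R\le\max_{|I|=M}\prod_{k\in I}R^{(k)}$. The variables $R^{(k)}$ are independent. Bounding the maximum by a sum gives $\mathbb E[R^{1+\tau/2}]\le(CK/\tau^2)^M$. Apply (2) and Theorem 3.5. ∎

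**Corollary 3.9.** *Under arbitrary correlations between links, coupled TS is throughput optimal, and $\sup_t\mathbb E\|Q(t)\|_1\le(2K\Lambda/\varepsilon)^{O(1)}$.*

*Proof.* For each link, the event $s_{t,k}(\theta_{t,k}-\mu_k)\ge-\tau$ says that $U_t$ exceeds a threshold. These events are nested, so their intersection is as likely as the least likely of them. Hence $R\le\max_kR^{(k)}$ and $\mathbb E[R^{1+\tau/2}]\le CK/\tau^2$. Apply (2) and Theorem 3.5. ∎

## 4 Limits on Further Improvement

Theorem 3.4 is optimal up to logarithmic factors, even for time averages and for policies that know $\varepsilon$. The case $\Lambda=1$ of the next result is due to Freund et al. (2023).

**Theorem 4.1.** *Let $\Lambda$ be a positive integer, $K\ge8\Lambda$ and $\varepsilon\le1/8$. There is a network with at most $K$ independent links and i.i.d. arrivals on which every policy has, for some $\mu$ satisfying Assumptions 1 and 2 and some $T$,*
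$$
\frac1T\sum_{t=1}^T\mathbb E\|Q(t)\|_1\ge2^{-13}\,\frac{K\Lambda}\varepsilon .
$$

Neither the exponential dependence on $M$ nor the independence assumption can be removed from Corollary 3.8.

**Theorem 4.2.** *Let $M\ge80$ be a multiple of $20$. There are single-queue instances with $K=2M$, $\Lambda=M$ and $\varepsilon=1$ on which plain TS behaves as follows.*

1. *With independent links, $\sup_t\mathbb E\,Q(t)\ge e^{M/60}/8$.*
2. *With correlated links, $\mathbb E\,Q(t+1)\gtrsim t^{1-74/M}$ for all $t\ge1$.*

On both instances, coupled TS keeps the expected backlog at $M^{O(1)}$ forever. The separation is caused entirely by the joint law of the samples.

## 5 Proof of Theorem 3.5

Write $\Phi_t=\Phi(Q(t))$ and $H=100B/\delta$. Consider a slot with $\Phi_t\ge H$, put $w=w(Q(t))$, and define
$$
W_t^*=W_t(\sigma_t^*),\qquad r_t(\sigma)=W_t^*-W_t(\sigma),\qquad V_t=W_t^*+\Lambda\|w\|_1 .
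$$
The empty schedule is feasible, so $W_t^*\ge0$ and $V_t\ge1/2$. By Assumption 2, $\langle w,\lambda(t)\rangle\le\Lambda\|w\|_1\le V_t$, and each $\sigma\in\mathcal S_t$ satisfies
$$
\sum_{k\in\sigma}\mu_k(w_{o(k)}+w_{d(k)})=W_t(\sigma)+2\sum_{k\in\sigma}\mu_kw_{d(k)}\le2V_t. \tag{3}
$$
Consequently,
$$
0\le r_t(\sigma)\le3V_t,\qquad \mathbb E_t\sum_iw_i|\Delta_i(t)|\le3V_t. \tag{4}
$$

We measure the estimation error that the slack cannot absorb by
$$
b_k(n,g)=\big[4\beta(n,g)\sqrt{\mu_k}+4\beta(n,g)^2-\eta\mu_k-\eta/K\big]_+ .
$$
This is nondecreasing in $g$. Set $g_t=G_tR_t/\eta$ and $b_t(\sigma)=\sum_{k\in\sigma}b_k(n_{t,k},g_t)$. Both are determined by the history before slot $t$.

**Lemma 5.1.** *If $\Phi_t\ge H$, then $\mathbb E_t\,r_t(\sigma_t)\le17\eta V_t+z_t$, where $z_t=5R_t\,\mathbb E_t\,b_t(\sigma_t)$.*

*Proof.* Let $\mathcal C_t$ be the event that $|\sqrt{\theta_{t,k}}-\sqrt{\hat\mu_{t,k}}|\le\beta(n_{t,k},g_t)$ for all $k$. Assumption 3 gives
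$$
\mathbb P_t(\mathcal C_t^c)\le\eta/R_t\le\eta,\qquad \mathbb P_t(\mathcal C_t\cap\mathcal O_t)\ge1/(2R_t).
$$
Since $g_t\ge G_t$, on $\mathcal C_t$ we have $|\sqrt{\theta_{t,k}}-\sqrt{\mu_k}|\le2\beta(n_{t,k},g_t)$, and therefore
$$
|\theta_{t,k}-\mu_k|\le\eta\mu_k+\eta/K+b_k(n_{t,k},g_t).
$$
Let $\widetilde W_t(\sigma)=\sum_{k\in\sigma}c_{t,k}\theta_{t,k}$. Use $|c_{t,k}|\le\min\{1,w_{o(k)}+w_{d(k)}\}$, inequality (3) and $1\le2V_t$. On $\mathcal C_t$ this gives
$$
|\widetilde W_t(\sigma)-W_t(\sigma)|\le4\eta V_t+b_t(\sigma)\quad\text{for all }\sigma\in\mathcal S_t. \tag{5}
$$

Let $\mathcal U=\{\sigma\in\mathcal S_t:r_t(\sigma)\le6\eta V_t+b_t(\sigma)\}$, which contains $\sigma_t^*$. Let $\sigma^\circ$ minimize $b_t$ over $\mathcal U$. On $\mathcal O_t$,
$$
\widetilde W_t(\sigma_t)\ge\widetilde W_t(\sigma_t^*)\ge W_t^*-K\tau\ge W_t^*-2\eta V_t .
$$
By (5), it follows that $\sigma_t\in\mathcal U$ on $\mathcal C_t\cap\mathcal O_t$. Hence $b_t(\sigma^\circ)\le2R_t\,\mathbb E_t\,b_t(\sigma_t)$.

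On $\mathcal C_t$, the inequality $\widetilde W_t(\sigma_t)\ge\widetilde W_t(\sigma^\circ)$ and (5) give
$$
r_t(\sigma_t)\le r_t(\sigma^\circ)+8\eta V_t+b_t(\sigma^\circ)+b_t(\sigma_t)\le14\eta V_t+2b_t(\sigma^\circ)+b_t(\sigma_t).
$$
By (4), the complement of $\mathcal C_t$ contributes at most $3\eta V_t$ to the expectation. Adding the two parts and using $4R_t+1\le5R_t$ proves the lemma. ∎

Set $z_t=0$ when $\Phi_t<H$. The total of these terms is integrable over the infinite horizon.

**Lemma 5.2.** *We have $\mathbb E\sum_{t\ge1}z_t\lesssim\kappa K\ell\,(1/\delta+\ell)$.*

*Proof.* Fix $k$ and $g$. Write $x=n+1$ and $\beta=\beta(n,g)$. Since $4\beta\sqrt{\mu_k}\le\eta\mu_k+4\beta^2/\eta$, positivity of $b_k(n,g)$ requires $8\beta^2/\eta>\eta/K$. This implies
$$
x<64K\eta^{-2}\ln(2Kxg)\le64K\eta^{-2}\sqrt{2Kxg},
$$
so $x\le x_0:=2^{13}K^3g/\eta^4$. Put $L=128\ln(2Kx_0g)$, and note that $L\lesssim\ln(Kg/\eta)$. For $x\le x_0$ we have $16\beta^2\le L/x$. Therefore
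$$
\sum_{n\ge0}b_k(n,g)\le\int_0^\infty\Big[\sqrt{L\mu_k/x}-\eta\mu_k\Big]_+dx+\sum_{1\le x\le x_0}\frac Lx\le\frac L\eta+L(1+\ln x_0)\lesssim\frac L\eta+L^2 .
$$

Each use of a link increases its count by one, and $g_t\le GR/\eta$. For $g=GR/\eta$ we have $L\lesssim\ell\ln(eGR)$. By the tower property,
$$
\mathbb E\sum_tz_t=5\,\mathbb E\sum_tR_t\,b_t(\sigma_t)\lesssim K\ell\,(1/\delta+\ell)\ \mathbb E[R\ln^2(eGR)].
$$
Considering which of $G$ and $R$ is larger gives $R\ln^2(eGR)\le4R\ln^2(eR)+4G\ln^2(eG)$. By Lemma 2.1 and $\kappa\ge1$, the last expectation is $\lesssim\kappa$. ∎

*Proof of Theorem 3.5.*

**Margin of the best schedule.** Suppose $\Phi_t\ge H$. Multiply the inequalities of Assumption 1 by $w_i$ and sum. This shows that some $\sigma\in\mathcal S$ has $W_t(\sigma)\ge\langle w,\lambda(t)\rangle+\varepsilon\|w\|_1$.

Delete from $\sigma$ all links that start at queues with $Q_i(t)<D_i$. The result is feasible. By (1), its weight is smaller by at most $B/\Phi_t\le\varepsilon\|w\|_1/2$. Thus
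$$
m_t:=W_t^*-\langle w,\lambda(t)\rangle\ge\varepsilon\|w\|_1/2,\qquad V_t\le m_t+2\Lambda\|w\|_1\le5m_t/\delta. \tag{6}
$$

**Drift.** We have $|\Delta_i(t)|\le2D_i$ and $\|\Delta(t)\|_1\le4K$. By (1), $\Phi_{t+1}\le\Phi_t+\Psi_t$, where
$$
\Psi_t=\langle w,\Delta(t)\rangle+\frac B{\Phi_t}\Big(1+\sum_iw_i|\Delta_i(t)|\Big).
$$
The first term has conditional mean $-m_t+\mathbb E_t\,r_t(\sigma_t)$. Combining (4), (6) and Lemma 5.1,
$$
\mathbb E_t\Psi_t\le-\frac{\delta V_t}5+17\eta V_t+z_t+\frac{\delta V_t}{20}\le-\frac{\delta V_t}{10}+z_t. \tag{7}
$$
Moreover, $|\Psi_t|\le1+2\sum_iw_i|\Delta_i(t)|$. Hence $|\Psi_t|\le9K$ and $\mathbb E_t|\Psi_t|\le8V_t$, which gives
$$
\mathbb E_t\Psi_t^2\le72KV_t. \tag{8}
$$

**Two auxiliary queues.** If $\Phi_t\ge H$, let $\xi_t=\Psi_t-\mathbb E_t\Psi_t$ and $a_t=\delta V_t/20$. Otherwise let $\xi_t=0$ and $a_t=\delta/40$. In both cases $a_t\ge\delta/40$. Starting from $Y_1=Z_1=0$, define
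$$
Y_{t+1}=[Y_t+\xi_t-a_t]_+,\qquad Z_{t+1}=[Z_t+z_t-a_t]_+ .
$$
We claim that on every sample path
$$
\Phi_t\le H+4K+Y_t+Z_t. \tag{9}
$$
If $\Phi_t<H$, then $\Phi_{t+1}\le H+\|\Delta(t)\|_1\le H+4K$. Otherwise (7) gives $\Phi_{t+1}\le\Phi_t+(\xi_t-a_t)+(z_t-a_t)$. So (9) follows by induction.

**The noise queue.** Let $\gamma=\delta/(3000K)$, so that $\gamma|\xi_t|\le1$. By (8) and $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb E_te^{\gamma\xi_t}\le e^{\gamma a_t/2}$. Therefore
$$
\mathbb Ee^{\gamma Y_{t+1}}\le1+e^{-\gamma\delta/80}\,\mathbb Ee^{\gamma Y_t}.
$$
Iterating gives $\mathbb Ee^{\gamma Y_t}\le160/(\gamma\delta)$. By Jensen's inequality, $\mathbb EY_t\lesssim K\ell/\delta$ for all $t$.

**The learning queue.** We have $Z_t\le\sum_{u\ge1}z_u$. Together with (9) and Lemma 5.2, this proves the first bound.

The sum $\sum_uz_u$ is finite almost surely, so $z_t\to0$. Since $a_t\ge\delta/40$, the queue $Z_t$ is eventually zero. Dominated convergence gives $\mathbb EZ_t\to0$, and (9) proves the second bound. ∎

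## 6 Proof of Theorem 4.1

We apply the change-of-measure argument of Auer et al. (2002) to $\Lambda$ groups of links.

Use one queue with $\Lambda$ groups of $J=\lfloor K/\Lambda\rfloor\ge8$ exit links. A schedule contains at most one link from each group. Put $\zeta=2\varepsilon/\Lambda\le1/4$. In each group, one *good* link has rate $1/2+\zeta$ and the others have rate $1/2$. Arrivals are $\mathrm{Binomial}(\Lambda,1/2+\zeta/2)$. Both assumptions hold, with slack $\Lambda\zeta/2=\varepsilon$.

Fix one group, and fix the good links of all other groups. Let $T_j$ count the uses of link $j$ of this group in the first $t$ slots. Write $\mathbb E^j$ for expectation when $j$ is good. Write $\mathbb E^0$ when every link in the group has rate $1/2$, with the arrival law unchanged.

Since $\mathrm{kl}(1/2,1/2+\zeta)\le4\zeta^2$, the chain rule and Pinsker's inequality give
$$
\mathbb E^jT_j\le\mathbb E^0T_j+t\zeta\sqrt{2\,\mathbb E^0T_j}.
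$$
We have $\sum_jT_j\le t$. Thus, for $t\le t_0:=J/(128\zeta^2)$,
$$
\frac1J\sum_j\mathbb E^jT_j\le\frac tJ+t\zeta\sqrt{\frac{2t}J}\le\frac t4 .
$$

Now choose all good links independently and uniformly. The expected number of departures in the first $t\le t_0$ slots is at most $t\Lambda(1/2+\zeta/4)$. Subtracting this from the expected arrivals gives $\mathbb EQ(t+1)\ge t\Lambda\zeta/4=t\varepsilon/2$.

We have $t_0=J\Lambda^2/(512\varepsilon^2)\ge1$ and $J\ge K/(2\Lambda)$. With $T=\lfloor t_0\rfloor+1$,
$$
\frac1T\sum_{t=1}^T\mathbb EQ(t)\ge\frac{\varepsilon\lfloor t_0\rfloor}4\ge\frac{\varepsilon t_0}8\ge2^{-13}\frac{K\Lambda}\varepsilon .
$$
Some fixed choice of good links attains at least this average. ∎

## 7 Proof of Theorem 4.2

Use one queue that receives exactly $0.95M$ jobs per slot. The schedules are the empty set and two disjoint bundles $F$ and $S$, each with $M$ exit links. In $S$, exactly $0.9M$ links always succeed and the rest always fail.

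Under either weight rule, plain TS idles when $Q(t)<M$ and otherwise uses the bundle with the larger sampled sum. Its first choice is made in slot $3$. As long as $F$ has served no job, we have $Q(t+1)\ge tM/20\ge t$.

After $n$ uses of $S$, its sampled sum has mean $M(0.9n+1)/(n+2)$. This equals $M/2$ for $n=0$ and is at least $19M/30$ for $n\ge1$.

**Part 1.** Let all links of $F$ always succeed, so the slack is at least one. By symmetry, the first choice is $S$ with probability $1/2$. After that, while $F$ is unused, its sampled sum has mean $M/2$. Hoeffding's inequality for the $2M$ independent samples shows that $F$ is chosen in a given slot with probability at most $e^{-4M/225}\le e^{-M/60}$.

Hence, with probability at least $1/4$, the bundle $F$ is unused through slot $t=\lfloor e^{M/60}/2\rfloor+3$. This gives $\mathbb EQ(t+1)\ge e^{M/60}/8$.

**Part 2.** Let the links of $F$ all succeed with probability $0.99$ and all fail otherwise. The slack is again at least one. Fix $t$ and put $j=10+\lceil16\ln(4t)/M\rceil$. Draw the successive outcomes of $F$ in advance, and condition on the first $j$ being failures. This event has probability $100^{-j}\gtrsim t^{-74/M}$.

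A $\mathrm{Beta}(1,a)$ variable $\theta$ satisfies $\mathbb P(\theta>x)\le e^{-ax}$, so $\mathbb Ee^{a\theta/2}\le2$. After $j\ge10$ failures, the sampled sum of $F$ is therefore at least $M/4$ with probability at most
$$
2^Me^{-(j+1)M/8}\le e^{-jM/16}\le1/(4t).
$$

Let $u_n$ be the probability that the sampled sum of $S$ is at most $M/4$ after $n$ uses. Hoeffding's inequality gives $u_0,u_1\le e^{-M/8}$. In general, this event requires the variables $1-\theta_k\sim\mathrm{Beta}(1,n+1)$ of the $0.9M$ perfect links to sum to at least $0.65M$. For $n\ge2$ it follows that
$$
u_n\le2^{0.9M}e^{-0.325(n+1)M}\le e^{-nM/8}.
$$
In particular, $\sum_nu_n\le1/4$.

For each $n$, there is at most one decision at which $F$ has been used $j$ times and $S$ has been used $n$ times. A union bound over $n<t$ shows that $F$ is used a $(j+1)$st time by slot $t$ with probability at most $1/4+1/4$. Otherwise $F$ has served no job. Thus $\mathbb EQ(t+1)\ge\frac12\,100^{-j}\,t\gtrsim t^{1-74/M}$. ∎

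## 8 Conclusion

The worst-case expected backlog of a network with $K$ unknown link rates is $\widetilde\Theta(K\Lambda/\varepsilon)$, independently of the number of queues and the size of the schedules. Plain Thompson sampling stabilizes every network with independent links, but it can need exponential backlog and can fail under correlation. Coupling its samples gives a polynomial guarantee in all cases. We have not determined the necessary logarithmic factors or the best polynomial for coupled TS.

## Appendix A: Proof of Lemma 3.2

**Classical rule.** Here $\|w\|_2=1$, which gives the bounds on $w$. Both parts of (1) follow from $\sum_iD_i^2\le2K^2$ and
$$
\|q+\Delta\|_2\le\|q\|_2+\langle w,\Delta\rangle+\frac{\|\Delta\|_2^2}{2\|q\|_2}.
$$

**Capped rule.** For $x\in\mathbb R^N$, define
$$
\Phi(x)^p=\min\Big\{\sum_i\frac{|x_i|^p}{\pi_i^{p-1}}\ :\ \pi_i\ge\rho_i,\ \sum_i\pi_i\le2\Big\}. \tag{10}
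$$
The objective is jointly convex in $(x,\pi)$. At $x=q$, the vector $\pi$ of Definition 3.1 satisfies the KKT conditions, because $q_i/\pi_i\le h$ with equality whenever $\pi_i>\rho_i$. So (10) extends that definition.

Hölder's inequality gives $\|x\|_1\le2\Phi(x)$. The choice $\pi_i=\rho_i+|x_i|/\|x\|_1$ gives $\Phi(x)\le\|x\|_1$. Since $\Phi^p$ is convex and $\Phi$ is absolutely homogeneous, $\Phi$ is a norm.

Fix $q$ and its minimizer $\pi$, and write $\Phi=\Phi(q)$. The indices with $y_i=h$ have total $\pi$-mass at least one, because the others have mass at most $\sum_i\rho_i=1$. Hence $h^p\le\Phi^p\le2h^p$. It follows that $w_i\le1$ for all $i$, and that $w_i\ge1/2$ whenever $y_i=h$.

Now let $\Phi\ge22pK$, and put $x_i=y_i/\Phi$ and $u_i=\Delta_i/(\pi_i\Phi)$. Since $\pi_i\ge D_i/(2K)$, we have $|u_i|\le4K/\Phi\le1/(4p)$. We claim that
$$
(x_i+|u_i|)^{p-2}\le11w_i+1/K.
$$
If $x_i\ge1/4$, the left side is at most $x_i^{p-2}(1+1/p)^p\le4e\,w_i$. Otherwise it is at most $2^{-(p-2)}\le1/K$.

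Use the same $\pi$ in (10) at the point $q+\Delta$. Taylor's theorem and $\pi_iu_i^2\le4K|\Delta_i|/\Phi^2$ give
$$
\Big(\frac{\Phi(q+\Delta)}\Phi\Big)^p\le\sum_i\pi_i|x_i+u_i|^p\le1+\frac p\Phi\langle w,\Delta\rangle+\frac{2p^2K}{\Phi^2}\sum_i|\Delta_i|\Big(11w_i+\frac1K\Big).
$$
Apply $(1+v)^{1/p}\le1+v/p$ and $\|\Delta\|_1\le4K$ to obtain the first part of (1).

Finally, if $q_i<D_i$, then $x_i\le2K/\Phi\le1/2$. Thus $w_i\le(2K/\Phi)\,2^{-(p-2)}\le2/\Phi$. The sum in the second part of (1) is therefore at most $4K/\Phi$. ∎

## Appendix B: Proof of Lemma 3.7

We drop the index $k$ and first bound $1/\Pi^{(n)}\{x\ge\mu-\tau\}$. It equals one if $\mu\le\tau$. Otherwise define
$$
I=[0,\mu-\tau],\qquad J=[\mu-\tau,\mu-\tau/2],\qquad O_n=\frac{\Pi^{(n)}(I)}{\Pi^{(n)}(J)}.
$$
Then $1/\Pi^{(n)}\{x\ge\mu-\tau\}\le1+O_n$ and $O_0\le2/\tau$.

We show that $O_n^{1+\tau}$ is a supermartingale. Let $a\le b$ be the means of $\Pi^{(n)}$ conditioned on $I$ and on $J$, respectively. By Bayes' rule, $O_{n+1}/O_n$ equals $a/b$ after a success and $(1-a)/(1-b)$ after a failure. The conditional mean of $(O_{n+1}/O_n)^{1+\tau}$ is therefore
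$$
\psi(a)=\mu\Big(\frac ab\Big)^{1+\tau}+(1-\mu)\Big(\frac{1-a}{1-b}\Big)^{1+\tau}.
$$
The function $\psi$ is convex on $[0,b]$, and $\psi(b)=1$. For $v\in(0,1]$ we have $v^{1+\tau}\ge v+\tau v\ln v\ge v-\tau/e$. Taking $v=1-b\ge1-\mu+\tau/2$ shows that $\psi(0)\le1$. Hence $\psi(a)\le1$.

Ville's maximal inequality now gives $\mathbb P(\sup_nO_n>2y/\tau)\le y^{-1-\tau}$ for $y\ge1$. The other tail follows by exchanging successes and failures. Consequently,
$$
\mathbb P(R^{(k)}>3y/\tau)\le2y^{-1-\tau}\qquad(y\ge1).
$$
Integrating this bound with $r=1+\tau/2$ yields
$$
\mathbb E[(R^{(k)})^r]\le(3/\tau)^r(1+4r/\tau)\lesssim\tau^{-2},
$$
since $(3/\tau)^{\tau/2}$ is bounded. ∎
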